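\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{A mixture formula and a reciprocity law for Fleming-Viot particle systems, and a particle Gibbs sampler for hard obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fleming-Viot particle systems are the standard Monte Carlo approximation of a Markov process conditioned to survive. We prove that, at any fixed time, their $N$ ancestral lines are exactly an independent sample from a random probability measure. This holds for every $N\geq 2$ and every killed Markov process whose lifetime has no atoms, so hard obstacles and unbounded potentials are allowed. It is one case of a formula that represents systems of different sizes by a single random measure. The same formula gives a reciprocity law, which exchanges the number of particles with the order of a moment and imposes a symmetry on the large deviations of the number of deaths. We then prove a duality formula with any number of frozen lines, and we extend the continuous time particle Gibbs sampler of Arnaudon and Del Moral to hard obstacles. Under a bound on ratios of survival probabilities and a non-degeneracy condition, its spectral gap is $(1-1/N)\,p^{\Theta(1/N)}$ for all $N\geq 2$ and all horizons, where $p$ is the survival probability.\\

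\emph{Keywords}: Feynman-Kac measures, Fleming-Viot particle systems, hard obstacles, de Finetti mixtures, ancestral lines, duality, particle Gibbs samplers.\\

\emph{Mathematics Subject Classification}: 60K35, 60G09, 60J22, 65C35.
\end{abstract}

\section{Introduction}

The law of a Markov process conditioned to survive in an absorbing medium is a Feynman-Kac measure on path space. Such measures describe quasi-stationary regimes, ground states of Schr\"odinger operators, and the paths that lead to a rare event. They are usually simulated with a Fleming-Viot particle system: $N$ copies of the process move independently, and a copy that is killed restarts from the position of a survivor~\cite{bhm,dm00}. The obstacles are called soft when killing occurs at a bounded rate, and hard when it occurs on hitting a set.

Most of the theory concerns large $N$. For hard obstacles it includes mean square estimates~\cite{vil}, a central limit theorem~\cite{cdgr}, and recent time-uniform weak error estimates~\cite{ccjs}. Little is known about the exact law of a system of given size. When the killing rate is constant, the system is a neutral Moran model, and it is a sample from a measure-valued diffusion~\cite{dk}. Invariant laws have been computed in a few examples~\cite{ct}, and for two particles driven by a symmetric process~\cite{kwa}.

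The situation is different in discrete time. With multinomial selection, the particles of one generation are independent given the previous generation. This fact underlies the particle Gibbs sampler of Andrieu, Doucet and Holenstein~\cite{adh} and its analysis in~\cite{alv,dkp,ldm}. Arnaudon and Del Moral~\cite{adm} point out that continuous time systems have no such transitions. For soft obstacles they nevertheless obtain a duality formula with one frozen ancestral line, and a Gibbs sampler that contracts by a factor of order $t/N$ on the horizon $t$. They ask for an extension to hard obstacles and for more precise convergence rates.

This article shows that conditional independence does hold in continuous time, for arbitrary killing. The conditioning variable is a random measure that does not appear in the particle system. One such measure represents systems of several sizes at once (theorem~\ref{th-mix}), and this leads to an exact identity between systems of different sizes (theorem~\ref{th-rec}). We use these two results to answer both questions of~\cite{adm} (theorems~\ref{th-dual} and~\ref{th-pg}).

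\subsection{Statement of the main results}

Let $X$ be a Markov process on a Polish space $S$, not necessarily time homogeneous. It is killed at a time $\tau$, and its paths are c\`adl\`ag before $\tau$. Its law $\PP_{s,x}$ when started from $x$ at time $s$ is measurable in $(s,x)$. Our only standing assumption is
$$
(A)\qquad \PP_{s,x}(\tau=v)=0\quad\mbox{for all $x\in S$ and $0\leq s\leq v<\infty$.}
$$
We fix an initial law $\eta_0$ and a horizon $t>0$. We write $D_t(S)$ for the Skorokhod space of paths on $[0,t]$, and we set
$$
p_s:=\PP(\tau>s),\qquad p:=p_t,\qquad q_{s,v}(x):=\PP_{s,x}(\tau>v),\qquad
\QQ:=\mbox{Law}\left((X_s)_{s\leq t}\mid\tau>t\right).
$$
We assume that $p>0$.

The system with $N\geq 2$ particles starts from $N$ independent samples from $\eta_0$. Each particle carries its ancestral line, which it extends by an independent copy of $X$. When a particle dies, its whole line is replaced by a copy of one of the $N-1$ other lines, chosen uniformly.

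Let $J$ be the number of deaths in $[0,t]$. The system may explode, meaning that $J=\infty$; see~\cite{bbp}. When $J<\infty$, we denote by $\XX=(\XX^1,\ldots,\XX^N)\in D_t(S)^N$ the terminal lines, by $m(\XX)$ their empirical measure, and by $\xi^i_t$ their endpoints. We write $\PP_N$ and $\EE_N$ for this system. \emph{Expectations of functions of $(J,\XX)$ are always restricted to $\{J<\infty\}$.}

The system with $N=1$ is the process $X$ itself, with $J=0$ if it survives and $J=\infty$ otherwise. We use the convention $0^0=1$.

\begin{theo}[Mixture formula]\label{th-mix}
For every real $M\geq 2$ there exist a random variable $Z\in[0,1]$ and a random probability measure $\mu$ on $D_t(S)$ with the following property. For every integer $1\leq N\leq M$ and every bounded measurable function $F$ on $D_t(S)^N$,
\begin{equation}\label{mix}
\EE_N\left[\left(\frac{N-1}{M-1}\right)^{J}F(\XX)\right]
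=\EE\left[Z^{\frac{N(M-N)}{M-1}}\;\mu^{\otimes N}(F)\;;\;Z>0\right].
\end{equation}
\end{theo}

The proof is given in section~\ref{sec-mix}. The pair $(Z,\mu)$ depends on $M$ but not on $N$. When $M=N$ both weights in (\ref{mix}) are equal to one, and we obtain the law of the particle system itself.

\begin{cor}[Conditional independence]\label{cor-iid}
For every $N\geq 2$, the law of $\XX$ given $J<\infty$ is a mixture of product measures $\mu^{\otimes N}$. If the system does not explode, the following properties hold.
\begin{enumerate}
\item[(i)] For every bounded measurable $f$ on $D_t(S)$, $\mathrm{Cov}(f(\XX^1),f(\XX^2))\geq 0$.
\item[(ii)] If $S$ is countable and $\nu$ is the law of $\xi^1_t$, then for all $k\leq N$ the relative entropy satisfies
$$
\mathrm{Ent}\left(\mathrm{Law}(\xi^1_t,\ldots,\xi^k_t)\mid\nu^{\otimes k}\right)\leq k\sum_{x:\,\nu(x)>0}\frac{\PP_N(\xi^1_t=\xi^2_t=x)-\nu(x)^2}{\nu(x)}.
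$$
\item[(iii)] If the law of $(\xi^1_t,\ldots,\xi^N_t)$ converges weakly as $t\to\infty$, the limit is a mixture of product measures.
\end{enumerate}
\end{cor}

Property (ii) says that pair correlations alone control the entropy of the whole population. Property (iii) describes the equilibrium of every ergodic Fleming-Viot system.

The exponent of $Z$ in (\ref{mix}) is unchanged when $N$ is replaced by $M-N$. For integers $N,k\geq 1$ we set
$$
\rho_{N,k}:=\frac{N-1}{N+k-1}.
$$
Applying (\ref{mix}) with $M=N+k$ to the two sizes $N$ and $k$ proves our second result.

\begin{theo}[Reciprocity law]\label{th-rec}
For all $N,k\geq 1$, all $l\leq N\wedge k$ and every bounded measurable function $F$ on $D_t(S)^l$,
$$
\EE_N\left[\rho_{N,k}^{\,J}\;F(\XX^1,\ldots,\XX^l)\right]=\EE_k\left[\rho_{k,N}^{\,J}\;F(\XX^1,\ldots,\XX^l)\right].
$$
\end{theo}

The case $k=1$ is the known fact that $(1-1/N)^Jm(\XX)$ is an unbiased estimate of $p\,\QQ$; see~\cite{vil,cdgr}. To interpret the other cases, let $W_N$ be a product of $J$ independent $\mathrm{Beta}(N-1,1)$ variables, with $W_N=0$ if $J=\infty$. This is the randomization used in nested sampling~\cite{ski}. Its conditional mean given $J$ is the usual estimate $(1-1/N)^J$ of $p$.

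\begin{cor}\label{cor-rec}
\begin{enumerate}
\item[(i)] For all $N,k\geq 2$,
$$
\EE\big[W_N^{\,k}\big]=\EE\big[W_k^{\,N}\big]=\sum_{j\geq 0}\PP_k(J=j)\left(\frac{k-1}{N+k-1}\right)^j .
$$
Thus each of these moments is a completely monotone function of $N$. In particular,
$\mathrm{Var}(W_N)=\sum_{j\geq 1}\PP_2(J=j)\,(N+1)^{-j}$.
\item[(ii)] Split the labels of a non-exploding system into two non-empty groups $A$ and $B$. The first time a particle of $A$ jumps onto a particle of $B$ has the same law as the first time a particle of $B$ jumps onto a particle of $A$, whatever the sizes of the groups.
\item[(iii)] The function $\Lambda(\rho):=\limsup_{N\to\infty}N^{-1}\log\EE_N[\rho^J]$ satisfies
$$
\rho\,\Lambda(\rho)=(1-\rho)\,\Lambda(1-\rho)\qquad\mbox{for all }0<\rho<1 .
$$
\end{enumerate}
\end{cor}

Both corollaries are proved in section~\ref{sec-cor}. None of these symmetries requires $X$ to be reversible.

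We now freeze some ancestral lines. Let $N\geq 2$, $1\leq k\leq N$ and $x=(x^1,\ldots,x^k)\in D_t(S)^k$. In the \emph{dual system}, the first $k$ particles follow the paths $x^1,\ldots,x^k$ and never die. The other $N-k$ particles are free: they start independently from $\eta_0$ and move as copies of $X$. When a free particle dies, it copies the current line of another particle. Each frozen particle is chosen with probability $2/(N+k-1)$, and each free survivor with probability $1/(N+k-1)$.

We write $\PP^x$ and $\EE^x$ for this system, $J$ for its number of deaths, and $\YY$ for its $N$ terminal lines. In the original system, $\Delta_k$ is the event that $\XX^1,\ldots,\XX^k$ descend from $k$ distinct initial particles.

\begin{theo}[Duality formula]\label{th-dual}
For every measurable $F\geq 0$,
\begin{equation}\label{dual}
\EE_N\left[\rho_{N,k}^{\,J}\,F\left(J,\XX^1,\ldots,\XX^k,m(\XX)\right);\Delta_k\right]
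=p^k\int\QQ^{\otimes k}(dx)\;\EE^x\left[F\left(J,x,m(\YY)\right)\right].
\end{equation}
Moreover $\PP^x(J<\infty)=1$ for $\QQ^{\otimes k}$-almost every $x$, even when the original system explodes.
\end{theo}

The particle Gibbs sampler freezes one path $x$, runs the dual system, and picks one of the $N$ lines uniformly. Its transition is $\KK(x,\cdot):=\EE^x[m(\YY)]$. On the null set of paths for which explosion is possible, we set $\KK(x,\cdot):=\delta_x$. We write $\gap(\KK)$ for the infimum of $\QQ(f(f-\KK f))$ over centered functions $f$ with $\QQ(f^2)=1$.

Our lower bounds use the condition
$$
(H)\qquad q_{s,v}(x)\leq C\,p_v/p_s\quad\mbox{for all $x\in S$ and $0\leq s\leq v\leq t$.}
$$
It imposes no lower bound on $q_{s,v}$, so it is compatible with hard obstacles. Taking $s=v$ shows that $C\geq 1$. We set
$$
\beta_k:=\frac{2kC}{N-k+2kC}\leq\frac{2kC}{N+k}.
$$

\begin{theo}[Particle Gibbs sampler]\label{th-pg}
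For every $N\geq 2$, the transition $\KK$ is reversible with respect to $\QQ$, and its spectrum on $\LL_2(\QQ)$ lies in $[1/N,1]$.
\begin{enumerate}
\item[(i)] Assume $(H)$ and let $\epsilon:=(1-1/N)\,p^{\beta_2}$. Then $\KK(x,\cdot)\geq\epsilon\,\QQ$ for $\QQ$-almost every $x$. Consequently $\gap(\KK)\geq\epsilon$, and for all $1\leq a\leq\infty$ and $n\geq 1$,
$$
\Vert\KK^nf-\QQ(f)\Vert_{\LL_a(\QQ)}\leq(1-\epsilon)^n\,\Vert f-\QQ(f)\Vert_{\LL_a(\QQ)} .
$$
\item[(ii)] Assume that, for every $0<s\leq t$, the restriction of the path to $[0,s]$ has no atoms under $\QQ$. Then
$\gap(\KK)\leq(1-1/N)\,p^{1/(N-1)}$.
\end{enumerate}
\end{theo}

For $N=2$ both bounds are equal to $p/2$. Along any family of models that satisfy both assumptions with the same $C$, the gap stays away from zero if and only if $\log(1/p)=O(N)$.

The same method bounds the propagation of chaos on path space.

\begin{theo}\label{th-chaos}
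Assume $(H)$. For all $N\geq 2$ and $1\leq k\leq N$,
$$
\PP_N\left(J<\infty,\ (\XX^1,\ldots,\XX^k)\in\cdot\,\right)\;\geq\;p^{\,2Ck^2/(N+k)}\;\QQ^{\otimes k}.
$$
\end{theo}

The total variation distance to $\QQ^{\otimes k}$ is therefore at most $2Ck^2\log(1/p)/N$. The last three theorems are proved in section~\ref{sec-dual}.

\subsection{Illustrations and comments}

\subsubsection{Some examples}

\emph{Soft obstacles.} Suppose that $X$ is killed at a bounded rate $V$. Then $(A)$ holds and $\log(1/p)\leq t\Vert V\Vert$. In the system of~\cite{adm} a particle may jump onto itself, so that system is ours with killing rate $(1-1/N)V$, and corollary~\ref{cor-iid} applies to it. The dual system and the Gibbs sampler of~\cite{adm} are ours with $k=1$ and killing rate $V$.

The weakest regularity condition of~\cite{adm}, called $(H_2)$ there, bounds the ratios $q_{s,v}(x)/q_{s,v}(y)$. It implies $(H)$. Since $1-\epsilon\leq(1+4Ct\Vert V\Vert)/N$, theorem~\ref{th-pg} recovers the rate $t/N$ of~\cite{adm}. It also covers the range $N\ll t$, where that rate gives no information.

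\emph{Hard obstacles.} Let $X$ be Brownian motion killed on leaving a bounded connected open subset of $\mathbb{R}^d$. No regularity of the boundary is needed. For every $\eta_0$, conditions $(A)$ and $(H)$ hold, with $C$ independent of $t$, and $\log(1/p)=\lambda t+O(1)$, where $\lambda$ is the principal Dirichlet eigenvalue. This is checked in the appendix.

\emph{Rare events.} The last particle version of adaptive multilevel splitting is a Fleming-Viot system in which the level plays the role of time~\cite{ams}. Our results apply whenever the level-indexed process satisfies $(A)$. Then $J$ is the number of iterations and $p$ is the probability of the rare event.

\subsubsection{Origin of the mixture}

The following computation explains (\ref{mix}). It is not used in the proofs. Take $S$ finite, with generator $L$ and killing rate $V$, and let $z=1/(M-1)$. Add to the normalized Feynman-Kac flow a Wright-Fisher noise whose intensity is proportional to the mean killing rate:
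$$
d\mu_s(f)=\left[\mu_s(Lf-Vf)+\mu_s(V)\mu_s(f)\right]ds+d\mathcal{M}_s(f),\qquad
d\langle\mathcal{M}(f)\rangle_s=2z\,\mu_s(V)\,\mathrm{Var}_{\mu_s}(f)\,ds.
$$
Let $F^{i,j}$ be the function $F$ with $x^i$ replaced by $x^j$. It does not depend on $x^i$, so
$\mu(V)\,\mu^{\otimes N}(F^{i,j})=\mu^{\otimes N}(V(x^i)F^{i,j})$.
By It\^o's formula, the drift of $\mu_s^{\otimes N}(F)$ is
$$
\mu_s^{\otimes N}\Big(\sum_i(L-V)_iF+z\sum_{i\neq j}V(x^i)F^{i,j}\Big)+\big(N-N(N-1)z\big)\,\mu_s(V)\,\mu_s^{\otimes N}(F).
$$
The first term contains the generator of the weighted $N$-particle system. The second term vanishes for $N=M$. For other values of $N$ it is cancelled by a power of $Z=\exp(-\int_0^t\mu_s(V)ds)$.

With hard obstacles there is no function $V$. We therefore build $(Z,\mu)$ as a limit point of large genetic models in which every death triggers a massive resampling. Theorem~\ref{th-mix} asserts existence only, and we do not claim that the law of $(Z,\mu)$ is unique.

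\subsubsection{Comparisons with existing results}

For constant $V$, the above computation is the moment duality of Dawson and Hochberg~\cite{dh}, and corollary~\ref{cor-iid} follows from the lookdown construction of Donnelly and Kurtz~\cite{dk}. With selection, the usual moment equations link order $N$ to order $N+1$. Here they close, because the noise is proportional to $\mu_s(V)$. Mixture representations are known for other particle systems, for instance the Poisson representation of~\cite{gc} and the hidden temperatures of~\cite{dfg}. We know of no general one for Fleming-Viot systems with state dependent killing.

For bounded potentials, the analysis of $k$-th tensor moments through a $k$-body problem goes back to Del Moral and Miclo~\cite{dm07}. This is the closest precursor of theorem~\ref{th-rec}. The reciprocity law identifies the $k$-body problem with the same particle system at size $k$, for arbitrary killing.

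Theorem~\ref{th-dual} for $k=1$ and soft obstacles is due to~\cite{adm}. Our proof combines the exchange of labels used there with the marked lines of many-to-few formulae~\cite{hr}. The doubled branching rate also appears along the spine as $N\to\infty$~\cite{bb}.

The idea of minorizing a particle Gibbs transition by Jensen's inequality comes from discrete time~\cite{alv,ldm}, and the use of two frozen lines comes from~\cite{alv}. The estimate that makes it work for hard obstacles is an exact Volterra equation (lemma~\ref{lem-volt}).

\section{Some preliminary results}

\subsection{Basic notation}

For a tuple of lines $x\in D_s(S)^n$, we write $m(x)$ for its empirical measure. A function on $S$, such as $q_{s,v}$, is evaluated on a line at its position at time $s$.

The \emph{free evolution} from $(s,x)$ extends the $n$ lines by independent copies of $X$. Let $\sigma$ be its first death time. By $(A)$, only one line dies at time $\sigma$. On $\{\sigma\leq t\}$ we denote by $x'\in D_\sigma(S)^{n-1}$ the survivors. On $\{\sigma>t\}$ we denote by $x''\in D_t(S)^n$ the terminal lines.

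The lifetime of one line is independent of the other lines. Hence, by Fubini's theorem and the Markov property at fixed times, the survivors continue after $\sigma$ as a free evolution from $(\sigma,x')$. All the systems below are therefore Markov chains when observed at their death times.

Finite measures carry the weak topology. We use a standard criterion: a family of random sub-probability measures on a Polish space is tight if their mean measures are tight. It follows from Markov's inequality and Prokhorov's theorem.

\subsection{Subsampling operators}

Fix $N\geq 1$, a number $z\in(0,1]$ with $(N-1)z\leq 1$, and a symmetric measurable function $F:D_t(S)^N\to[0,1]$. Start the $N$-particle system at time $s$ from $y\in D_s(S)^N$. For $j\in\{0,1,\ldots,\infty\}$ we set
\begin{equation}\label{def-u}
u_j(s,y):=\EE_N^{s,y}\left[\big((N-1)z\big)^JF(\XX)\,;\,J<j\right].
\end{equation}
These functions are symmetric in $y$, take values in $[0,1]$, and increase to $u_\infty$. For $j\geq 1$ we have $u_j(t,\cdot)=F$.

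\begin{defi}
Let $u$ be a symmetric function of $N$ lines, and let $x$ be a tuple of lines. Draw $y^1,y^2,\ldots$ from $x$ uniformly without replacement. We set
$$
Uu(x):=\EE\,u(y^1,\ldots,y^N)\qquad\mbox{and}\qquad U'u(x):=\EE\,u(y^1,\ldots,y^{N-1},y^1).
$$
By convention $U'u=0$ if $N=1$, and $Uu(x)=0$ if $x$ has fewer than $N$ lines.
\end{defi}

\begin{lem}\label{lem-sub}
Consider the free evolution of $n\geq N$ lines from $(s,x)$. For all $0\leq j\leq\infty$,
\begin{multline*}
Uu_{j+1}(s,x)=\EE\left[UF(x'');\sigma>t\right]\\
+\EE\left[\Big(1-\frac Nn\Big)Uu_{j+1}(\sigma,x')+\frac{N(N-1)z}{n}\,U'u_j(\sigma,x')\,;\,\sigma\leq t\right].
\end{multline*}
\end{lem}

\begin{proof}
Fix a set $I$ of $N$ labels, and let $y$ be the corresponding lines. Let $\sigma_I$ be their first death time and $y'$ their survivors at that time. For $v<\sigma_I$, let $y[v]$ be their extension up to time $v$. Splitting (\ref{def-u}) at the time $\sigma_I\wedge v$ gives, for every fixed $v\in[s,t]$,
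$$
u_{j+1}(s,y)=\EE\left[u_{j+1}(v,y[v]);\sigma_I>v\right]
+z\,\EE\Big[\sum_{i=1}^{N-1}u_j\big(\sigma_I,(y',y'^{\,i})\big);\sigma_I\leq v\Big].
$$
By independence, we may take for $v$ the minimum of $t$ and the first death time outside $I$. We then average over $I$.

On $\{\sigma>t\}$ the average is $UF(x'')$. On $\{\sigma\leq t\}$, a proportion $1-N/n$ of the sets $I$ avoid the dead line, and their mean contribution is $Uu_{j+1}(\sigma,x')$. The mean contribution of the other sets is $z(N-1)\,U'u_j(\sigma,x')$.
\end{proof}

\subsection{Unbiased resampling}

Consider a system of $n\geq 2$ lines that evolve freely between deaths. At each death, the survivors $x'$ are resampled into $n$ lines whose empirical measure has conditional mean $m(x')$. Let $K$ be the number of deaths up to time $t$, and let $\zeta$ be the terminal lines when $K<\infty$. Let $(T_l,\zeta_l)$ be the time of the $l$-th death and the lines just after resampling, with $(T_0,\zeta_0)$ the initial state.

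\begin{lem}\label{lem-unb}
Let $f:D_t(S)\to[0,1]$ be measurable. Let $Q_sf(y)$ be the expectation of $f\,1_{\tau>t}$ for a single line started from $(s,y)$, and set $a_l:=\EE[m(\zeta_l)(Q_{T_l}f);K\geq l]$. Then
$$
\EE\left[(1-1/n)^K\,m(\zeta)(f)\,;\,K<\infty\right]=a_0\qquad\mbox{and}\qquad\sum_{l\geq 1}a_l\leq n.
$$
\end{lem}

\begin{proof}
Lemma~\ref{lem-sub} with $N=1$ gives
$$
a_l=\EE[m(\zeta)(f);K=l]+(1-1/n)\,a_{l+1}.
$$
Multiplying by $(1-1/n)^l$ and summing proves the first claim. Summing without weights gives
$n^{-1}\sum_{l=1}^{L}a_l\leq\PP(K<L)+a_L\leq 1$ for every $L$.
\end{proof}

Apply the first claim to the $N$-particle system, with $f=1$. Since $1-1/N\geq 1/2$, we find, for finite $j$,
\begin{equation}\label{u-q}
u_j(s,y)\leq\PP_N^{s,y}(J<j)\leq 2^j\,m(y)(q_{s,t}).
\end{equation}
For $N=1$ this bound is immediate.

\section{The mixture formula}\label{sec-mix}

Throughout this section $M\geq 2$ is fixed and $z:=1/(M-1)$. For an integer $1\leq N\leq M$ we set
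$$
c:=N-N(N-1)z=\frac{N(M-N)}{M-1}\geq 0 .
$$

\subsection{An auxiliary genetic model}

\begin{defi}
For $n\geq 3M$ let $d:=\lfloor zn/3\rfloor\geq 1$. The auxiliary model has $n$ lines, which start independently from $\eta_0$ and evolve freely between deaths. At each death, $d$ survivors are tripled and $2d-1$ other survivors are discarded. Both sets are chosen uniformly at random.
\end{defi}

The rule makes sense because $3d-1\leq n-1$. It produces $n$ lines, and by symmetry it is unbiased. We keep the notation $K$, $T_l$, $\zeta_l$, $\zeta$ of lemma~\ref{lem-unb}, and we set
$$
Z_n:=(1-1/n)^K\qquad\mbox{and}\qquad\Gamma_n:=Z_n\,m(\zeta),
$$
with $Z_n=0$ and $\Gamma_n=0$ when $K=\infty$. The model does not depend on $N$. The next lemma shows that, for every $N\leq M$, its resampling step reproduces the right-hand side of lemma~\ref{lem-sub} up to second order.

\begin{lem}\label{lem-step}
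Let $x^+$ be the $n$ lines resampled from given survivors $x'$, and let $w:=(1-1/n)^c$. There is a constant $\kappa$, depending only on $M$, such that for every symmetric function $u$ of $N$ lines with values in $[0,1]$,
$$
\left\vert\,w\,\EE\left[Uu(x^+)\right]-\Big(1-\frac Nn\Big)Uu(x')-\frac{N(N-1)z}{n}\,U'u(x')\right\vert\leq\frac{\kappa}{n^2}.
$$
\end{lem}

The proof is a short count, given in the appendix.

\subsection{Perturbation estimates}

Let $F$ and $u_j$ be as in (\ref{def-u}), and set
$\overline u_j:=\EE_N[((N-1)z)^JF(\XX);J<j]$. Thus $\overline u_\infty$ is the left-hand side of (\ref{mix}).

\begin{prop}\label{prop-pert}
For all finite integers $j,\ell\geq 1$,
$$
\overline u_j-\frac{2^j}{\ell}-\frac{\kappa\ell}{n}\;\leq\;\EE\left[Z_n^{\,c}\,UF(\zeta)\,;\,K<\ell n\right]\;\leq\;\overline u_\infty+\frac{\kappa\ell}{n}.
$$
\end{prop}

\begin{proof}
Define
$$
A_l:=w^l\,\EE[UF(\zeta);K=l]\qquad\mbox{and}\qquad R_l(j):=w^l\,\EE[Uu_j(T_l,\zeta_l);K\geq l].
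$$
The quantity to be bounded is $\sum_{l<\ell n}A_l$. The initial lines are independent with law $\eta_0$, so $R_0(j)=\overline u_j$.

We apply lemma~\ref{lem-sub} to the free evolution from $(T_l,\zeta_l)$, and lemma~\ref{lem-step} to the next resampling. Since $w\leq 1$ and $u_{j-1}\leq u_j$, we obtain
$$
R_l(\infty)\geq A_l+R_{l+1}(\infty)-\kappa/n^2
\qquad\mbox{and}\qquad
R_l(j)\leq A_l+R_{l+1}(j)+\kappa/n^2 .
$$
Summing the first inequality over $l<\ell n$ proves the upper bound.

For the lower bound, take $f=1$ in lemma~\ref{lem-unb}. Since $\sum_{l\geq 1}a_l\leq n$, there is an index $1\leq L\leq\ell n$ with $a_L\leq 1/\ell$. By (\ref{u-q}) we have $R_L(j)\leq 2^ja_L\leq 2^j/\ell$. We sum the second inequality over $l<L$, and use $A_l\geq 0$ for the remaining indices.
\end{proof}

\subsection{Proof of theorem~\ref{th-mix}}

By lemma~\ref{lem-unb}, every $\Gamma_n$ has mean measure $p\,\QQ$. Hence a subsequence converges in law to a random sub-probability measure $\Gamma$. We fix this subsequence, which depends neither on $N$ nor on $F$. We set $Z:=\Gamma(1)$. We let $\mu:=\Gamma/Z$ when $Z>0$, and $\mu:=\QQ$ otherwise.

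Let $F$ be continuous and symmetric, with values in $[0,1]$. Let $\chi_\ell:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,e^{-\ell}]$ and to $1$ on $[e^{1-\ell},1]$. The map
$$
\nu\mapsto\chi_\ell(\nu(1))\,\nu(1)^{c-N}\,\nu^{\otimes N}(F),
$$
extended by $0$ at $\nu=0$, is bounded and continuous on sub-probability measures. Comparing sampling with and without replacement gives $\vert UF(\zeta)-m(\zeta)^{\otimes N}(F)\vert\leq N^2/n$. Therefore, along the subsequence,
$$
\EE\left[\chi_\ell(Z_n)\,Z_n^{\,c}\,UF(\zeta)\right]\longrightarrow\Psi_\ell:=\EE\left[\chi_\ell(Z)\,Z^c\,\mu^{\otimes N}(F)\right].
$$

For large $n$ we have $e^{-\ell-1}\leq(1-1/n)^{\ell n}\leq e^{-\ell}$, so that
$$
\chi_\ell(Z_n)\leq 1_{K<\ell n}\leq\chi_{\ell+2}(Z_n).
$$
Proposition~\ref{prop-pert} now gives
$$
\Psi_\ell\leq\overline u_\infty\qquad\mbox{and}\qquad\Psi_{\ell+2}\geq\overline u_j-2^j/\ell .
$$
As $\ell\to\infty$, $\Psi_\ell$ converges to the right-hand side of (\ref{mix}). Letting $\ell\to\infty$ and then $j\to\infty$ proves (\ref{mix}) for this $F$.

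Both sides of (\ref{mix}) define finite exchangeable measures on the Polish space $D_t(S)^N$. They agree on bounded continuous symmetric functions, so they are equal. \qed

\subsection{Proofs of the corollaries}\label{sec-cor}

\begin{proof}[Proof of corollary~\ref{cor-iid}]
We have $\PP_N(J<\infty)\geq\PP_N(J=0)=p^N>0$. By (\ref{mix}) with $M=N$, the law of $\XX$ given $J<\infty$ is $\EE[\mu^{\otimes N}\mid Z>0]$. Without explosion $Z>0$ almost surely, and the covariance in (i) is the variance of $\mu(f)$.

Let $\mu_t$ be the terminal marginal of $\mu$. Its mean measure is the law $\nu$ of $\xi^1_t$. By convexity of the relative entropy and the bound $\log a\leq a-1$,
$$
\mathrm{Ent}\big(\EE[\mu_t^{\otimes k}]\mid\nu^{\otimes k}\big)\leq k\,\EE\,\mathrm{Ent}(\mu_t\mid\nu)\leq k\Big(\sum_{x}\frac{\EE[\mu_t(x)^2]}{\nu(x)}-1\Big).
$$
This is (ii).

In (iii), the mean measures of $\mu_t$, $t\in\mathbb N$, converge weakly, so they are tight. A subsequence of $\mu_t$ thus converges in law to a random probability measure $\mu_\infty$. The limiting law of the particles is $\EE[\mu_\infty^{\otimes N}]$.
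\end{proof}

\begin{proof}[Proof of corollary~\ref{cor-rec}]
The $k$-th moment of a $\mathrm{Beta}(N-1,1)$ variable is $\rho_{N,k}$. Hence $\EE[W_N^k]=\EE_N[\rho_{N,k}^J]$, and the identity in (i) is theorem~\ref{th-rec} with $F=1$. The variance formula follows from $\EE[W_N]=p$ and $\PP_2(J=0)=p^2$.

For (ii), let $A$ and $B$ have sizes $N$ and $k$. Until the first jump from $A$ to $B$, the particles of $A$ form an $N$-particle system. At each death in $A$, the jump stays in $A$ with probability $\rho_{N,k}$. So the probability of no jump from $A$ to $B$ in $[0,t]$ is $\EE_N[\rho_{N,k}^J]$. By theorem~\ref{th-rec} this is symmetric in $(N,k)$, for every $t$.

For (iii), let $\Lambda_N(\rho):=N^{-1}\log\EE_N[\rho^J]$. These functions are convex in $\log\rho$ and take values in $[\log p,0]$. They are therefore equicontinuous on compact subsets of $(0,1)$. Theorem~\ref{th-rec} gives
$$
\frac{N}{N+k}\,\Lambda_N(\rho_{N,k})=\frac{k}{N+k}\,\Lambda_k(\rho_{k,N}).
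$$
Choose $k=\lceil N(1-\rho)/\rho\rceil$ and let $N\to\infty$. Then $\rho_{N,k}\to\rho$ and $\rho_{k,N}\to 1-\rho$, so $\rho\Lambda(\rho)\leq(1-\rho)\Lambda(1-\rho)$. Exchanging $\rho$ and $1-\rho$ gives equality.
\end{proof}

\section{A duality formula}\label{sec-dual}

\subsection{Systems with several frozen lines}

\begin{proof}[Proof of theorem~\ref{th-dual}]
Write $\rho=\rho_{N,k}$. Let $\mathcal I$ be the random set of tuples $\mathbf i=(i_1,\ldots,i_k)$ such that $\XX^{i_a}$ descends from the initial particle $a$, for every $a\leq k$. The left-hand side of (\ref{dual}) fixes the terminal labels and sums over the distinct initial labels. The law of the system is invariant under permutations of the labels, so we may fix the initial labels instead. The left-hand side is thus
\begin{equation}\label{sum-I}
\EE_N\Big[\rho^J\sum_{\mathbf i\in\mathcal I}F\big(J,\XX^{i_1},\ldots,\XX^{i_k},m(\XX)\big)\Big].
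\end{equation}

Put a mark on each of the initial particles $1,\ldots,k$. When a marked particle is copied, a fair coin decides whether its mark stays or passes to the copy. When a marked particle dies, its mark is lost. Let $B$ be the number of tosses. Given the system, the marks end on a given $\mathbf i\in\mathcal I$ with probability $2^{-b}$, where $b$ is the number of branchings along these $k$ disjoint lines of descent. Hence (\ref{sum-I}) is the expectation of $\rho^J2^BF$, evaluated at the marked lines, on the event that no mark is lost.

Whenever a mark passes to the copy, exchange the labels of the parent and the copy. Their lines are equal at that instant, so the relabelled system is again an $N$-particle system. The exchange does not affect $J$, $B$, $m(\XX)$ or the marked lines. The marks now stay on the labels $1,\ldots,k$, and $B$ counts the jumps onto these labels. So (\ref{sum-I}) equals
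$$
\EE_N\left[\rho^J\,2^B\,F\big(J,\XX^1,\ldots,\XX^k,m(\XX)\big)\,;\ \mbox{none of the particles $1,\ldots,k$ dies}\right].
$$

Up to their first deaths, these $k$ particles are independent copies of $X$, which we may sample in advance. They all survive with probability $p^k$, and their paths $x$ then have law $\QQ^{\otimes k}$. Given $x$, the other particles evolve as in the dual system, except that parents are chosen uniformly. At each death, the ratio of the dual probability to the uniform one is $2\rho$ for a frozen parent and $\rho$ for a free parent. On each event $\{J=j\}$, the likelihood ratio is therefore $\rho^J2^B$. This proves (\ref{dual}), with the right-hand side restricted to $\{J<\infty\}$.

It remains to rule out explosion. Attach to $X$ an independent uniform tag in $[0,1]$, constant in time. Then $\Delta_k$ is almost surely the event that $\XX^1,\ldots,\XX^k$ have distinct tags. In the $k$-particle system this event is $\{J=0\}$, because the first death removes a tag forever. Theorem~\ref{th-rec} for the tagged process gives
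$$
\EE_N[\rho^J;\Delta_k]=\PP_k(J=0)=p^k .
$$
Taking $F=1$ in (\ref{dual}) now shows that $\int\QQ^{\otimes k}(dx)\,\PP^x(J<\infty)=1$.
\end{proof}

\subsection{A Volterra equation}

Fix $x\in D_t(S)^k$, and let $J_v$ be the number of deaths of the dual system in $[0,v]$. We set
$$
\theta_k:=\frac{N+k-1}{N+k},\qquad g(v):=\EE^x\big[\theta_k^{\,J_v}\big],\qquad h_v(s):=\sum_{a=1}^kq_{s,v}(x^a_s).
$$

\begin{lem}\label{lem-volt}
For $k<N$ and $v\leq t$,
\begin{equation}\label{volt}
g(v)=p_v+\frac{2}{N-k}\int_0^vh_v(s)\,(-dg(s)).
\end{equation}
Under $(H)$, for all $k\leq N$ and all $x$,
\begin{equation}\label{volt-bound}
\EE^x\big[\theta_k^{\,J}\big]\leq p^{\,1-\beta_k}.
\end{equation}
\end{lem}

\begin{proof}
For $k=N$ we have $\beta_k=1$ and there is nothing to prove. Assume $n:=N-k\geq 1$ and write $\theta=\theta_k$. Let $T_l$ be the death times of the dual system. Then
$$
g(v)=1-(1-\theta)\sum_{l\geq 0}\theta^l\,\PP^x(T_{l+1}\leq v).
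$$
So $g$ is non-increasing, and it is continuous by $(A)$.

Let $b_l$ be the expectation, on $\{T_l\leq v\}$, of the sum of $q_{T_l,v}$ over the $n$ free particles just after the $l$-th jump. In particular $b_0=np_v$. Define $b_l'$ in the same way, with the sum taken over the $n-1$ free survivors. Lemma~\ref{lem-sub}, applied with samples of size one and horizon $v$, gives
$$
b_l=n\,\PP^x(J_v=l)+b'_{l+1}.
$$
The rule for choosing the parent gives
$$
\theta\,b_{l+1}=b'_{l+1}+2(1-\theta)\,\EE^x\left[h_v(T_{l+1});T_{l+1}\leq v\right].
$$
We eliminate $b'_{l+1}$, multiply by $\theta^l$ and sum over $l$. The result is $np_v=n\,g(v)-2\int_0^vh_v\,(-dg)$, which is (\ref{volt}).

Now assume $(H)$. Set $\alpha:=2kC/n$, $\varphi(v):=g(v)/p_v$ and $\lambda_v:=-\log p_v$. The function $\lambda$ is continuous and non-decreasing. By (\ref{volt}) and an integration by parts,
$$
\varphi(v)\leq 1+\alpha\int_0^v\frac{-dg(s)}{p_s}=1+\alpha\Big(1-\varphi(v)+\int_0^v\varphi\,d\lambda\Big).
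$$
Since $\alpha/(1+\alpha)=\beta_k$, this reads $\varphi(v)\leq 1+\beta_k\int_0^v\varphi\,d\lambda$. Gronwall's lemma gives $\varphi(t)\leq p^{-\beta_k}$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th-chaos}]
By (\ref{dual}), the law of $(\XX^1,\ldots,\XX^k)$ restricted to $\Delta_k\cap\{J<\infty\}$ has density $p^k\,\EE^x[\rho_{N,k}^{-J}]$ with respect to $\QQ^{\otimes k}$. Observe that
$$
\rho_{N,k}^{-1}=\prod_{i=0}^{k-1}\frac{N+i}{N+i-1}\geq\theta_k^{-k}.
$$
For almost every $x$ the dual system does not explode. By Jensen's inequality and (\ref{volt-bound}), the density is then at least $p^k\,\EE^x[\theta_k^J]^{-k}\geq p^{k\beta_k}$. Finally $k\beta_k\leq 2Ck^2/(N+k)$.
\end{proof}

\subsection{Particle Gibbs samplers}

\begin{proof}[Proof of theorem~\ref{th-pg}]
Let $r:=1-1/N=\rho_{N,1}$. By (\ref{dual}) with $k=1$ and exchangeability,
\begin{equation}\label{QK}
\QQ(dx)\,\KK(x,dy)=\frac1N\,\QQ(dx)\,\delta_x(dy)+\frac rp\,\Pi(dx,dy),
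\end{equation}
where
$$
\Pi(dx,dy):=\EE_N\left[r^J\,;\,\XX^1\in dx,\ \XX^2\in dy\right].
$$
Let $(Z,\mu)$ be given by theorem~\ref{th-mix} for $M=N+1$. Then $\Pi=\EE[Z\,\mu^{\otimes 2}]$. This measure is symmetric, and $\Pi(f\otimes f)\geq 0$ for all bounded $f$. Hence $\KK$ is reversible and its spectrum lies in $[1/N,1]$.

To prove (i), we restrict the expectation defining $\Pi$ to $\Delta_2$ and use (\ref{dual}) with $k=2$. Since $r/\rho_{N,2}=1+1/N\geq\theta_2^{-1}$, Jensen's inequality and (\ref{volt-bound}) give
$$
\Pi(dx,dy)\geq p^2\,\EE^{(x,y)}\big[\theta_2^{-J}\big]\,\QQ(dx)\,\QQ(dy)\geq p^{1+\beta_2}\,\QQ(dx)\,\QQ(dy).
$$
The Borel $\sigma$-field of $D_t(S)$ is countably generated, so (\ref{QK}) yields $\KK(x,\cdot)\geq\epsilon\,\QQ$ for almost every $x$. Thus $\KK=\epsilon\,\QQ+(1-\epsilon)\KK'$ almost everywhere, for a Markov transition $\KK'$ that preserves $\QQ$. This transition is a contraction of every $\LL_a(\QQ)$, which proves (i).

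To prove (ii), fix $0<s\leq t$. Let $G_s$ be the set of pairs of paths whose restrictions to $[0,s]$ differ. For any $n$, the path space can be split into sets $A_1,\ldots,A_n$ of $\QQ$-measure $1/n$ that depend only on this restriction. Testing the gap on their indicator functions, and using (\ref{QK}), gives
$$
\Big(1-\frac1n\Big)\,\gap(\KK)\leq\sum_{i=1}^n\int_{A_i}\QQ(dx)\,\KK(x,A_i^c)\leq\frac rp\,\EE\left[Z\,\mu^{\otimes 2}(G_s)\right].
$$

We now apply (\ref{mix}) to the two-particle system, with the same $M=N+1$. The exponent of $Z$ is $\gamma:=2(N-1)/N\geq 1$. Since $\mu^{\otimes 2}(G_s)\leq 1$, Jensen's inequality gives
$$
\EE\left[Z\,\mu^{\otimes 2}(G_s)\right]^{\gamma}\leq\EE\left[Z^{\gamma}\mu^{\otimes 2}(G_s)\right]=\EE_2\left[N^{-J};\XX\in G_s\right].
$$
A death after time $s$ makes the two lines equal on $[0,s]$. So on the last event either $J=0$, or the first death occurs by time $s$. The right-hand side is therefore at most $p^2+1-p_s^2$. Letting $n\to\infty$ and then $s\to 0$, we conclude that
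$$
\gap(\KK)\leq r\,p^{2/\gamma-1}=r\,p^{1/(N-1)} .
$$
\end{proof}

\section*{Appendix}

\subsection*{Proof of lemma~\ref{lem-step}}

The lines of $x^+$ form $d$ families of size three and $n-3d$ families of size one. The parents of these families are a uniform sample without replacement from $x'$. Draw $N$ lines from $x^+$ without replacement, and let $P$ be the number of pairs of draws that fall in the same family. Below, the implicit constants depend only on $M$.

Two given draws fall in the same family with probability $6d/(n(n-1))$. Hence
$$
\EE[P]=\binom N2\frac{6d}{n(n-1)}=\frac{N(N-1)z}{n}+O(n^{-2}).
$$
The event $P\geq 2$ requires three draws in one family, or two draws in each of two families. Its probability is $O(d/n^3)+O(d^2/n^4)=O(n^{-2})$. Since $P\leq N^2$, it follows that
$$
\PP(P=1)=\frac{N(N-1)z}{n}+O(n^{-2}),\qquad\PP(P=0)=1-\frac{N(N-1)z}{n}+O(n^{-2}).
$$
The conditional mean of $u$ on the sample is $Uu(x')$ given $P=0$, and $U'u(x')$ given $P=1$. We multiply by $w=1-c/n+O(n^{-2})$ and use $c+N(N-1)z=N$. \qed

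\subsection*{Brownian motion in a bounded domain}

The Dirichlet semigroup is strongly continuous on $\LL_2$, with norm $e^{-\lambda s}$ at time $s$. Its kernel is dominated by the Gaussian kernel, so it maps $\LL_2$ boundedly into the bounded functions at every positive time. It follows that $s\mapsto q_{0,s}(x)$ is continuous on $(0,\infty)$, and that $q_{0,s}(x)\leq c_1e^{-\lambda s}$ for some constant $c_1$. Since $\tau>0$ by continuity of the paths, $(A)$ holds.

The principal eigenfunction $\psi$ is positive and bounded. Hence $p_s\geq c_2e^{-\lambda s}$, with $c_2:=\eta_0(\psi)/\Vert\psi\Vert_\infty>0$. These two bounds give $\log(1/p)=\lambda t+O(1)$, and they give $(H)$ with $C=c_1^2/c_2$.

\end{document}
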